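\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aut}{aut}

\title{\bf The Controllability Rank of Almost All\\ Labelled Leader-Follower Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, the dimension of the controllable subspace of a typical tree of agents running the consensus protocol with unit weights. The tree is drawn uniformly from the labelled trees with $n$ nodes and degrees at most $\Delta$, where $3\le\Delta\le\infty$ is fixed. We prove that there is a constant $0<c_\Delta<1$ such that, with probability tending to one, the controllability matrix has rank $(c_\Delta+o(1))n$ simultaneously for all nonempty sets of $o(n)$ leaders. Thus any one node controls a positive fraction of the dimensions, and neither moving this leader nor adding $o(n)$ others changes the fraction. For the same trees and leader sets, the distance-based lower bound is at most $\sqrt n\log n$ per leader, and the equitable partition upper bound exceeds the rank by at least $n/1000$.
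\end{abstract}

\section{Introduction}

A large group of agents is usually steered through a few of its members. These leaders receive external inputs, and the other agents feel the inputs only through local averaging. The rank of the controllability matrix counts the directions in which the group can then be moved. A basic goal is to understand how this rank depends on the interaction graph, on the position of the leaders, and on their number.

The study of this problem began with \cite{Tanner04}. Symmetries and equitable partitions were identified as obstructions in \cite{Rahmani09,Martini10}, and they give an upper bound on the rank. Distances give a lower bound; see \cite{Zhang14} for the distance partition of a leader. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt \cite{YAE12} combined the distances to several leaders and placed the rank between the two bounds. Their bound was later extended to arbitrary weights \cite{YAE16} and combined with zero forcing \cite{YSAK20}; see \cite{Survey26} for a recent survey. With one leader, none of these lower bounds exceeds the diameter plus one. On a typical tree they therefore leave the rank anywhere between order $\sqrt n$ and order $n$.

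More is known for special topologies. Paths and cycles are treated in \cite{PN12}, and conditions for complete controllability of trees are given in \cite{JLY12,Dai22}. Dense random graphs are completely controllable under adjacency dynamics with a broadcast input \cite{OT16}. Random trees behave differently, since they contain many copies of every small branch \cite{Schwenk73,Aldous91}. This creates eigenvalues of linear multiplicity \cite{BES12,Salez20}, most of whose eigenvectors a few leaders cannot reach. The difficulty is to decide whether these losses, added over branches of all sizes, leave a positive fraction of the dimensions. The closest result we know is the criterion of \cite{BSV17} for a random tree to have a continuous part in its mean spectral measure. It needs bi-infinite paths, which the local limit of a uniform tree does not contain.

In this paper we find the first-order behaviour of the rank for uniform labelled trees, with unit weights and with or without a degree bound $\Delta\ge3$. The rank is $(c_\Delta+o(1))n$ for every nonempty set of $o(n)$ leaders, and $c_\Delta>0$. The distance bound of \cite{YAE12} has the wrong order of magnitude on these trees when the number of leaders is fixed, but it is the starting point of our proof. An arithmetic argument shows that two large branches share few eigenvalues. It follows that if $c_\Delta$ were zero, a critical branching tree would have finite expected rank. This contradicts the distance bound, because such a tree has infinite expected height.

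Section \ref{prelim} describes the dynamics and the random trees. Section \ref{main} contains the controllability analysis. Section \ref{compute} shows how to compute $c_\Delta$, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

Let $\G$ be an undirected tree on $n$ nodes with Laplacian $L$, and let $m\ge1$ of its nodes be leaders. The dynamics are
\begin{equation}\label{sys}
\dot x=-Lx+Bu,
\end{equation}
where the columns of $B$ are the unit vectors $e_v$ of the leaders. The controllability matrix is $\Gamma=[\,B\ \ (-L)B\ \cdots\ (-L)^{n-1}B\,]$. Its range is the smallest $L$-invariant subspace containing the columns of $B$.

For a rooted tree $T$, we write $|T|$ for its number of nodes, $\hgt(T)$ for its height, and $\aut(T)$ for its number of root-preserving automorphisms. The subtree formed by a node $u$ and its descendants is $T_u$. The \emph{main subtrees} of $T$ are those rooted at the children of its root. A \emph{shape} is an isomorphism class of finite rooted trees.

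Deleting an edge of $\G$ leaves two trees $T$ and $\bar T$, each rooted at an end of that edge. We call them \emph{branches}, and say that $T$ is \emph{attached} to the root of $\bar T$. Any two branches are nested, or disjoint, or together cover $\G$.

Fix $3\le\Delta\le\infty$. Let $\G_n$ be uniform among the trees on $\{1,\dots,n\}$ with all degrees at most $\Delta$. An event holds \emph{with high probability} (whp) if its probability tends to one as $n\to\infty$. The letter $C$ denotes positive constants that depend only on $\Delta$ and may change from line to line.

We describe $\G_n$ through branching processes. For $y>0$, put
\[
\psi(y)=\sum_{0\le k<\Delta}\frac{y^k}{k!},\qquad
\mu(y)=\frac{y\psi'(y)}{\psi(y)},\qquad z(y)=\frac{y}{\psi(y)} .
\]
Let $\T_y$ be the Galton--Watson tree with offspring law $\PP(\xi=k)=y^k/(k!\,\psi(y))$, $0\le k<\Delta$. This law has mean $\mu(y)$, and
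\begin{equation}\label{derivs}
\mu'(y)=\frac{\operatorname{Var}\xi}{y}>0,\qquad \frac{z'(y)}{z(y)}=\frac{1-\mu(y)}{y}.
\end{equation}
Let $y_*$ solve $\mu(y_*)=1$, that is, $\sum_{2\le k<\Delta}(k-1)y_*^k/k!=1$. Then $z_*=z(y_*)$ is the maximum of $z$. Comparing with $\Delta=3$ and $\Delta=\infty$ gives
\begin{equation}\label{ranges}
1\le y_*\le\sqrt2,\qquad e^{-1}\le z_*\le\sqrt2-1 .
\end{equation}
We always take $y\in[1/2,y_*]$, so $\T_y$ is almost surely finite, and we write $\T=\T_{y_*}$. From now on, every node of a shape has fewer than $\Delta$ children. Counting the plane embeddings of a shape $t$ gives
\begin{equation}\label{law}
\PP(\T_y\cong t)=\frac{z(y)^{|t|}}{y\,\aut(t)} .
\end{equation}

Let $\T'$ be an independent copy of $\T$. We use four standard facts.
\begin{itemize}
\item[(F1)] We have $\PP(|\T|=k)\le1/k$. For some $a>0$, $\PP(|\T|=k)\sim ak^{-3/2}$ and $\PP(|\T|+|\T'|=k)\sim2ak^{-3/2}$. These follow from the Otter--Dwass formula and the local limit theorem \cite{Janson12}.
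\item[(F2)] Conditioned on $|\T|=k$, the expected height of $\T$ is $O(\sqrt k)$ \cite{FO82}. For each shape $t$, the fraction of nodes $u$ with $\T_u\cong t$ then tends in probability to $\PP(\T\cong t)$ as $k\to\infty$ \cite{Aldous91,Janson12}.
\item[(F3)] We have $\PP(\hgt(\T)\ge h)\sim2/(h\operatorname{Var}\xi)$, and hence $\E\hgt(\T)=\infty$ \cite{LPP95}.
\item[(F4)] Let $A_1,A_2,\dots$ be independent rooted trees. In each, the root has $k$ children with probability $y^k/(k!\,\psi'(y))$, $0\le k<\Delta-1$, and the main subtrees are independent copies of $\T_y$. Given a rooted tree $S_0$, form $S_i$ from $A_i$ by adding $S_{i-1}$ as one more main subtree. If $S_0$ is an independent copy of $\T_y$, then
\[
\E\sum_{u\text{ at depth }h}F(\T_y,u)=\mu(y)^h\,\E F(S_h,\text{root of }S_0)
\]
for every nonnegative isomorphism-invariant $F$ \cite{LPP95}.
\end{itemize}
Since $\psi'''\le\psi''\le\psi'$, the number $k$ of main subtrees of $A_i$ satisfies $\E k\le y$ and $\E k(k-1)\le y^2$.

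Choose one of the $2(n-1)$ branches $T$ of $\G_n$ uniformly. A pair of shapes $(t,t')$ of total size $n$ has $n!/(\aut(t)\aut(t'))$ labellings. By (\ref{law}), the pair $(T,\bar T)$ is therefore distributed as $(\T,\T')$ conditioned on $|\T|+|\T'|=n$. For any set $\mathcal E$ of pairs of shapes, (F1) now gives
\begin{equation}\label{transfer}
\E\,\#\{\text{branches }T:(T,\bar T)\in\mathcal E\}\le Cn^{5/2}\,\PP\big((\T,\T')\in\mathcal E,\ |\T|+|\T'|=n\big).
\end{equation}
Also, (F2) and Markov's inequality give
\begin{equation}\label{diam}
\diam(\G_n)+1\le\sqrt n\log n\quad\text{whp}.
\end{equation}

\section{Controllability of Leader-Follower Trees}\label{main}

We first recall the two topological bounds. A partition of the nodes is an \emph{external equitable partition} (EEP) if, for any two distinct cells, all nodes of the first have equally many neighbors in the second. Let $\pi^*$ be the coarsest EEP in which each leader is a cell by itself. Give every node the vector of its distances to the leaders. Let $D^*$ be a longest sequence of these vectors in which each term is, in some one coordinate, strictly smaller than all later terms.

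\begin{theorem}[\cite{YAE12}]\label{sandwich}
For a connected network with the dynamics (\ref{sys}), $|D^*|\le\rank(\Gamma)\le|\pi^*|$.
\end{theorem}

For a tree led by its root, $|D^*|$ is the height plus one. In this case the rank also has an exact expression, which we derive next.

\begin{definition}
For a tree $T$ with root $o$ and Laplacian $L_T$, let
\[
H_T=L_T+e_oe_o^{\top},\qquad g_T(s)=e_o^{\top}(H_T-sI)^{-1}e_o .
\]
Let $\Lambda(T)$ be the set of poles of $g_T$, and let $r(T)=|\Lambda(T)|$. If $T^1,\dots,T^d$ are the main subtrees of $T$, the \emph{overlap} of $T$ is
\[
\tau(T)=\sum_{i}|\Lambda(T^i)|-\Big|\bigcup_i\Lambda(T^i)\Big| .
\]
\end{definition}

If $T$ is a branch of $\G$, then $H_T$ is the principal submatrix of $L$ on $T$. The overlap satisfies
\begin{equation}\label{pairs}
0\le\tau(T)\le\sum_{i<j}|\Lambda(T^i)\cap\Lambda(T^j)|,
\end{equation}
with equality on the right when $d=2$. The role of branches with a common eigenvalue is classical \cite{Parter60,JLY12}. We need it in the following counting form.

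\begin{prop}\label{formula}
If the root is the only leader of $T$, then
\begin{equation}\label{additive}
\rank(\Gamma)=r(T)=1+\sum_ir(T^i)-\tau(T)=|T|-\sum_{u\in T}\tau(T_u).
\end{equation}
\end{prop}

\begin{proof}
A subspace containing $e_o$ is invariant under $L_T$ exactly when it is invariant under $H_T$. Since $H_T$ is symmetric, the rank is thus the number of eigenspaces of $H_T$ onto which $e_o$ has a nonzero projection. This number is $r(T)$, and $g_T(s)=\sum_{\lambda\in\Lambda(T)}w_\lambda/(\lambda-s)$ with all $w_\lambda>0$. Taking a Schur complement gives
\begin{equation}\label{schur}
\frac1{g_T(s)}=1-s+\sum_i\big(1-g_{T^i}(s)\big).
\end{equation}
The residues of the $g_{T^i}$ all have the same sign. So the right side has simple poles exactly at $\infty$ and at the points of $\bigcup_i\Lambda(T^i)$. The rational functions $g_T$ and $1/g_T$ have the same degree, and therefore $r(T)=1+|\bigcup_i\Lambda(T^i)|$. This is the second equality in (\ref{additive}). The third follows by induction.
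\end{proof}

In view of (F2), the natural candidate for the controllable fraction is
\begin{equation}\label{cdef}
c_\Delta=1-\E\,\tau(\T).
\end{equation}
To show that it is positive, we need to know that a prescribed pole is rarely created at the top of a long path. Call a rooted tree \emph{$\lambda$-regular} if none of its main subtrees $T$ has $\lambda\in\Lambda(T)$.

\begin{lemma}\label{anti}
There is an absolute constant $0<\theta<1$ with the following property. For every $y\in[1/2,y_*]$, every real $\lambda\ne1$, every fixed rooted tree $S_0$ and every $h\ge0$, the trees in {\rm(F4)} satisfy
\[
\PP\big(A_1,\dots,A_h\text{ are $\lambda$-regular and }\lambda\in\Lambda(S_h)\big)\le\theta^{h-1}.
\]
\end{lemma}

The proof is a ping-pong estimate for the norm of a random walk operator, in the spirit of Kesten \cite{Kesten59}. The idea of passing to a Galois conjugate, so that two parabolic maps play ping-pong, appears in Bourgain's work on the Anderson--Bernoulli model \cite{Bourgain14}.

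\begin{proof}
We may assume that $\lambda\in\Lambda(T)$ for some $T$. As $H_T$ is a positive definite integer matrix, $\lambda$ is an algebraic integer whose conjugates are all positive. Their product is a positive integer and $\lambda\ne1$, so some conjugate exceeds $1$. Every $g_T$ has rational coefficients, so every $\Lambda(T)$ is closed under conjugation. The event in question is therefore the same for all conjugates, and we may assume $\lambda>1$. Put $\beta=\lambda/(\lambda-1)>1$.

For a $\lambda$-regular tree $A$, define a bijection of $\R\cup\{\infty\}$ by
\[
M_A(\zeta)=\frac1{a_A-\zeta},\qquad a_A=2-\lambda+\sum_i\big(1-g_{A^i}(\lambda)\big).
\]
If $A_i$ is $\lambda$-regular, (\ref{schur}) gives $g_{S_i}(\lambda)=M_{A_i}(g_{S_{i-1}}(\lambda))$, where the value at a pole is $\infty$.

Let $\ell^2$ be the space of square-summable functions on $\R\cup\{\infty\}$ with counting measure. A bijection $M$ acts unitarily on $\ell^2$ by $\phi\mapsto\phi\circ M^{-1}$, and we denote this operator by $M$ too. Let
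\[
Q=\E\big[\mathbf 1_{\{A_1\text{ is $\lambda$-regular}\}}M_{A_1}\big].
\]
The probability to be bounded equals $(Q^h\delta)(\infty)$, where $\delta$ is the indicator of the point $g_{S_0}(\lambda)$. It is thus at most $\|Q^h\|$. Since $\|Q\|\le1$, it suffices to show $\|Q^2\|\le\theta^2$ for an absolute $\theta<1$.

The tree $A_1$ is a single node with probability $1/\psi'(y)$, and a single edge with probability $y/(\psi'(y)\psi(y))$. Both probabilities exceed $\kappa=1/40$. Both trees are $\lambda$-regular, and their maps are $M_k(\zeta)=1/(2-\lambda+k\beta-\zeta)$ for $k=0,1$. With $\bar M=(M_0+M_1)/2$, we have $\|Q-2\kappa\bar M\|\le1-2\kappa$. Hence
\begin{equation}\label{Qbound}
\|Q^2\|\le1-4\kappa^2+4\kappa^2\|\bar M^2\| .
\end{equation}
Let $U(\zeta)=\zeta+\beta$ and $W(\zeta)=-1/\zeta$. The map $M_jM_k$ is $U^jWU^k$, preceded by $\zeta\mapsto2-\lambda-\zeta$ and followed by $\zeta\mapsto1/(2-\lambda+\zeta)$. Thus $\|\bar M^2\|=\|PWP\|$, where $P=(I+U)/2$.

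Let $\eta=1/100$, and suppose that $\|PWP\phi_0\|^2>1-\eta^2$ for a unit vector $\phi_0$. Put $\phi=P\phi_0$. Every $\chi\in\ell^2$ satisfies $\|P\chi\|^2=\|\chi\|^2-\frac14\|U\chi-\chi\|^2$. We apply this to $\phi_0$ and to $W\phi$, and use that $U$ commutes with the contraction $P$. This gives
\[
1-\eta^2<\|\phi\|^2\le1,\qquad\|U\chi-\chi\|\le2\eta\quad\text{for }\chi\in\{\phi,W\phi\}.
\]
Let $X=[-1,1]$. Since $\beta>1$, the four intervals $X+2j\beta$, $0\le j\le3$, are disjoint. On one of them, $\chi$ has norm at most $1/2$. As $\|U^{2j}\chi-\chi\|\le12\eta$, we get $\|\chi\mathbf 1_X\|\le1/2+12\eta$ for both choices of $\chi$. The sets $X$ and $W(X)$ cover $\R\cup\{\infty\}$, so
\[
1-\eta^2<\|\phi\|^2\le\|\phi\mathbf 1_X\|^2+\|(W\phi)\mathbf 1_X\|^2\le2(0.62)^2,
\]
which is false. Therefore $\|\bar M^2\|^2\le1-\eta^2$, and (\ref{Qbound}) completes the proof.
\end{proof}

We now combine this estimate with the distance bound.

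\begin{theorem}\label{positive}
For every $3\le\Delta\le\infty$, we have $0<c_\Delta<1$.
\end{theorem}

\begin{proof}
A root with two leaves has overlap $1$, so $c_\Delta<1$.

Let $1/2\le y<y_*$. Write $\mu=\mu(y)<1$ and
\[
q(\lambda)=\PP(\lambda\in\Lambda(\T_y)),\qquad R(y)=\E\,r(\T_y)=\sum_\lambda q(\lambda).
\]
The sum is over a countable set, and $R(y)\le\E|\T_y|=1/(1-\mu)$. Taking expectations in the recursion (\ref{additive}) gives
\begin{equation}\label{balance}
(1-\mu)R(y)=1-\E\,\tau(\T_y).
\end{equation}
In particular, $\E\tau(\T_y)\le1$. The case of equality in (\ref{pairs}) gives $\E\tau(\T_y)\ge\PP(\xi=2)\sum_\lambda q(\lambda)^2$, and so
\begin{equation}\label{square}
\sum_\lambda q(\lambda)^2\le C .
\end{equation}

By (\ref{law}), the function
\[
\Phi(y)=y\,\E\,\tau(\T_y)=\sum_t\frac{\tau(t)\,z(y)^{|t|}}{\aut(t)}
\]
is a power series in $z(y)$ with nonnegative coefficients. It increases to $\Phi(y_*)\le y_*$ as $y\uparrow y_*$. We claim that its derivative is bounded. By (\ref{derivs}) and (F4),
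\begin{equation}\label{Phiprime}
\Phi'(y)=(1-\mu)\,\E\big[|\T_y|\,\tau(\T_y)\big]=(1-\mu)\sum_{h\ge0}\mu^h\,\E\,\tau(S_h),
\end{equation}
where $S_0$ is an independent copy of $\T_y$.

Let $\lambda\ne1$. Each $A_i$ fails to be $\lambda$-regular with probability at most $yq(\lambda)$. We split according to the last index $i\le h$ at which this happens, if there is one, and apply Lemma \ref{anti} conditionally on $S_i$. If there is none, we apply it conditionally on $S_0$. This gives
\[
\PP(\lambda\in\Lambda(S_h))\le\theta^{h-1}+\sum_{i=1}^hyq(\lambda)\theta^{h-i-1}\le C\big(\theta^h+q(\lambda)\big).
\]
The main subtrees of $S_{h+1}$ are $S_h$ and those of $A_{h+1}$, which is independent of $S_h$. By (\ref{pairs}) and (\ref{square}),
\[
\E\,\tau(S_{h+1})\le\frac{y^2}2\sum_\lambda q(\lambda)^2+y\sum_\lambda q(\lambda)\,\PP(\lambda\in\Lambda(S_h))\le C\big(1+\theta^hR(y)\big).
\]
Here the exceptional value $\lambda=1$ contributes at most $y$ to the second term. Since $\E\tau(S_0)\le1$, substitution in (\ref{Phiprime}) yields $\Phi'(y)\le C(1+(1-\mu)R(y))\le C$, as claimed. Thus
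\begin{equation}\label{lipschitz}
\Phi(y_*)-\Phi(y)\le C(y_*-y).
\end{equation}

By (\ref{derivs}), $\mu'$ is bounded away from zero on $[1/2,y_*]$, so $y_*-y\le C(1-\mu)$. Dividing (\ref{lipschitz}) by $y_*$ gives $\E\tau(\T)\le\E\tau(\T_y)+C(1-\mu)$. Together with (\ref{balance}), this shows that
\begin{equation}\label{amplify}
c_\Delta\ge(1-\mu(y))\big(R(y)-C\big)\qquad\text{for all }y\in[1/2,y_*).
\end{equation}
Finally, (\ref{law}) and monotone convergence give $R(y)\to\E\,r(\T)$ as $y\uparrow y_*$. The distance bound in Theorem \ref{sandwich} says that $r(\T)\ge\hgt(\T)+1$, so this limit is infinite by (F3). Hence the right side of (\ref{amplify}) is positive for some $y$.
\end{proof}

Next we return to $\G_n$. To treat all leader positions at once, we show that a pole shared by two branches always has a source close to their common attachment point.

\begin{prop}\label{local}
There are integers $J=O(\log n)$ and $\rho=O(\log^2n)$ such that, whp, the following statements hold at every node $u$ of $\G_n$.
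\begin{itemize}
\item[(a)] The ball of radius $\rho$ around $u$ has at most $C\log^5n$ nodes.
\item[(b)] Two distinct isomorphic branches attached to $u$ have fewer than $J$ nodes each.
\item[(c)] Let $T,T'$ be distinct branches attached to $u$, and let $\lambda\in\Lambda(T)\cap\Lambda(T')$ with $\lambda\ne1$. Then $\lambda\in\Lambda(T_w)$ for some subtree $T_w$ of height less than $J$ that lies within the ball in (a).
\item[(d)] For every choice of a root of $\G_n$, the subtree rooted at $u$ has overlap at most $C\log^{15}n$.
\end{itemize}
\end{prop}

\begin{proof}
Let $J$ be the least integer with $\theta^{J-1}\le n^{-5}$ and $2^{-J}\le n^{-4}$, and let $\rho=\lceil J(\log_2n+2)\rceil$. By (\ref{transfer}), whp no branch has a given property if the probability on the right side of (\ref{transfer}) is $O(n^{-3})$.

(a) The critical offspring law has mean one and all exponential moments. So $\log\E e^{b\xi}\le b+C_0b^2$ for $0\le b\le1$ and some $C_0\ge1$. Let $N_j$ count the nodes of $\T$ at depth at most $j$. Put $s=1/(4C_0(\rho+1)^2)$ and $b_j=\log\E e^{sN_j}$. Then $b_0=s$, and $b_{j+1}\le s+b_j+C_0b_j^2$ whenever $b_j\le1$. By induction, $b_j\le2(j+1)s\le1$ for $j\le\rho$. Hence $\PP(N_\rho>3s^{-1}\log n)\le en^{-3}$. So whp every branch has at most $C\log^5n$ nodes at depth at most $\rho$. The ball around $u$ is covered by these nodes in a branch rooted at $u$ and in its complement.

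(b) In this situation, one branch $T$ is isomorphic to a main subtree of $\bar T$. Given $\T'$ with $|\T'|\le n$, there are at most $n$ candidate shapes for $\T$. By (\ref{ranges}) and (\ref{law}), each shape with at least $J$ nodes has probability at most $2^{-J}$. The total is at most $n^{-3}$.

(c) Call a downward path $v_1,\dots,v_{J+1}$ in a rooted tree $T$ \emph{$\lambda$-bad} if $\lambda\in\Lambda(T_{v_1})$, but $\lambda\notin\Lambda(T_w)$ for every child $w$ of $v_1,\dots,v_J$ that is off the path. Fix $\lambda\ne1$ and the depth of $v_1$. By (F4) with $\mu=1$ and Lemma \ref{anti}, the expected number of such paths in $\T$ is at most $\theta^{J-1}$. If $|\T|+|\T'|=n$, there are at most $n$ possible depths, and the main subtrees of $\T'$ have at most $n$ poles in total. These poles are independent of $\T$, and $n^2\theta^{J-1}\le n^{-3}$. So whp no branch $T$ has a $\lambda$-bad path for a pole $\lambda\ne1$ of a main subtree of $\bar T$.

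Now take $T,T',\lambda$ as in (c). Since $T'$ is a main subtree of $\bar T$, the branch $T$ has no $\lambda$-bad path. Start with $F=T$. If $\hgt(F)\ge J$, build a path from its root $v_1$ as follows: among the children of $v_i$ whose subtrees have height at least $J-i$, let $v_{i+1}$ have the largest subtree. The path $v_1,\dots,v_{J+1}$ is not $\lambda$-bad, so some child $w$ of some $v_i$, $i\le J$, is off the path and has $\lambda\in\Lambda(T_w)$. If $\hgt(T_w)\ge J$, then $w$ was eligible when $v_{i+1}$ was chosen, and so $|T_w|\le|F|/2$.

Replace $F$ by $T_w$ and repeat. Each replacement moves the root down by at most $J$ levels. After at most $\log_2n+1$ replacements we have $\hgt(F)<J$, and then $F$ lies within distance $\rho$ of $u$.

(d) Let $N$ be the size of the ball around $u$. There are at most $N$ possible subtrees $T_w$ in (c), each with at most $N$ poles. So at most $N^2+1$ numbers are poles of two or more branches attached to $u$. Each adds at most $\deg(u)\le N$ to the overlap, and (a) finishes the proof.
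\end{proof}

For a function $f\ge0$ on shapes, let $Y_f$ be the sum of $f(T)$ over the branches $T$ of $\G_n$ with $|T|\le n/2$. This sum does not depend on a root. Let $f_{\max}$ be the largest value of $f((\G_n)_u)$ over all nodes $u$ and all choices of the root.

\begin{lemma}\label{lln}
If $\E f(\T)<\infty$, then $Y_f/n\to\E f(\T)$ in probability. Moreover, for every choice of the root,
\begin{equation}\label{reroot}
\Big|\sum_uf((\G_n)_u)-Y_f\Big|\le(\diam(\G_n)+1)f_{\max}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{transfer}) and (F1), the expected number of branches of a shape $t$ with $|t|\le n/2$ is at most $Cn\,\PP(\T\cong t)$. The branches with more than $K$ nodes thus contribute at most $C\,\E[f(\T);|\T|>K]$ to $\E Y_f/n$, and this tends to zero as $K\to\infty$. So it suffices to prove the convergence when $f$ is the indicator of one shape $t$.

Represent $\G_n$ by the conditioned pair $(\T,\T')$. By (F1), the probability that the smaller tree has $k$ nodes tends to $\PP(|\T|=k)$, so its size is bounded in probability. By (F2), the number of subtrees of shape $t$ in the larger tree, divided by $n$, tends in probability to $\PP(\T\cong t)$. Every other branch of shape $t$ meets the smaller tree. These branches are pairwise disjoint for $n>2|t|$, so their number is bounded in probability.

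For (\ref{reroot}), let $v$ be the root. The subtrees $(\G_n)_u$ are the whole tree and the branches avoiding $v$. The two sums therefore differ only in the subtrees with more than $n/2$ nodes, which occur in the first, and the branches with at most $n/2$ nodes that contain $v$, which occur in the second. Each of these two families is nested and has its roots on a path. So each has at most $\diam(\G_n)+1$ members.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{mainthm}
Fix $3\le\Delta\le\infty$, and let $c_\Delta\in(0,1)$ be given by (\ref{cdef}). For every $\varepsilon>0$ there is an $\alpha>0$ such that, whp, the dynamics (\ref{sys}) on $\G_n$ satisfy
\begin{equation}\label{maineq}
(c_\Delta-\varepsilon)n\le\rank(\Gamma)\le(c_\Delta+\varepsilon)n
\end{equation}
for all leader sets with $1\le m\le\alpha n$. Moreover, whp the ranks obtained from any two single leaders differ by at most $C\sqrt n\log^{16}n$, and the number of distinct eigenvalues of $L$ also lies between the bounds in (\ref{maineq}).
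\end{theorem}

\begin{proof}
Combine Proposition \ref{formula}, Proposition \ref{local}(d), (\ref{diam}) and (\ref{reroot}). Whp, every single leader gives
\[
|\rank(\Gamma)-(n-Y_\tau)|\le C\sqrt n\log^{16}n .
\]
This proves the claim about two single leaders. By Lemma \ref{lln}, $(n-Y_\tau)/n\to c_\Delta$ in probability. Adding leaders cannot lower the rank, so the lower bound in (\ref{maineq}) holds for all nonempty leader sets.

For the upper bound, fix $K$ and let $n>2K$. Let $\tau_K(t)=\tau(t)$ if $|t|\le K$, and $\tau_K(t)=0$ otherwise. Consider the branches with at most $K$ nodes and no leader. The maximal ones are pairwise disjoint. For a maximal one $T$, take the orthogonal complement in $\R^T$ of the smallest $H_T$-invariant subspace containing the unit vector of the root. This complement is $H_T$-invariant, and its vectors vanish at the root. Extended by zero, it becomes an $L$-invariant subspace orthogonal to the columns of $B$, and hence to the range of $\Gamma$. By Proposition \ref{formula}, its dimension is $\sum_{u\in T}\tau(T_u)$.

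It follows that $n-\rank(\Gamma)$ is at least the total overlap of the leaderless branches with at most $K$ nodes. A leader lies in at most $K$ branches with at most $K$ nodes, and each has overlap at most $K$. Therefore
\begin{equation}\label{upper}
\rank(\Gamma)\le n-Y_{\tau_K}+mK^2 .
\end{equation}
Choose $K$ with $\E\tau_K(\T)\ge1-c_\Delta-\varepsilon/3$, and put $\alpha=\varepsilon/(3K^2)$. Lemma \ref{lln} then gives the upper bound.

The number of distinct eigenvalues of $L$ is at least the rank for one leader. Conversely, the construction above with no leaders gives an invariant subspace of dimension $Y_{\tau_K}$. All eigenvalues on it are eigenvalues of matrices $H_t$ with $|t|\le K$, and these form a finite set independent of $n$. So $L$ has at most $n-Y_{\tau_K}+O(1)$ distinct eigenvalues for fixed $K$.
\end{proof}

Theorem \ref{mainthm} lets us measure the slack on both sides of Theorem \ref{sandwich}.

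\begin{cor}\label{gap}
Fix $3\le\Delta\le\infty$. There is an $\alpha>0$ such that, whp, all leader sets of $\G_n$ with $1\le m\le\alpha n$ satisfy
\[
|D^*|\le m\sqrt n\log n,\qquad\frac{c_\Delta}2\,n\le\rank(\Gamma)\le|\pi^*|-\frac n{1000}.
\]
\end{cor}

\begin{proof}
The terms of $D^*$ that use a given coordinate have increasing values in it. So $|D^*|\le m(\diam(\G_n)+1)$, and (\ref{diam}) gives the first claim. By Theorem \ref{mainthm}, it remains to show that whp $|\pi^*|\ge(c_\Delta+0.00104)n$ for all nonempty leader sets.

Root $\G_n$ at a leader $v$. Since $\{v\}$ is a cell of $\pi^*$, induction on the radius shows that each ball around $v$ is a union of cells. Two nodes in one cell therefore have the same depth, have their parents in one cell, and have equally many children in each cell. By induction from the deepest level, their subtrees are isomorphic. Following two such nodes up to their common ancestor, we see that a node in a non-singleton cell lies in a subtree that has an isomorphic sibling.

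Let $t_0$ be the six-node shape whose main subtrees are a single node and a four-node path rooted at an end. On a branch of this shape, put $0$ at the root, $-1$ at the single node, and $1,1,0,-1$ down the path. Extended by zero, this is an eigenvector of $L$ with eigenvalue $1$. For $n>12$, the branches of shape $t_0$ are disjoint. Call one of them \emph{good} if it avoids $v$ and is not contained in a subtree with an isomorphic sibling. No two siblings inside $t_0$ have isomorphic subtrees, so all nodes of a good branch are singleton cells.

The vectors constant on the cells form an $L$-invariant space of dimension $|\pi^*|$. It contains $e_v$, and hence the subspace controllable from $v$ alone. It also contains the eigenvectors on the good branches. These are orthogonal to each other and, since they vanish at $v$, to that subspace. Thus $|\pi^*|$ is at least the rank for $v$ alone plus the number of good branches.

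Let $f(T)$ be the total size of the main subtrees of $T$ that have at least six nodes and an isomorphic sibling. Since $\E\xi(\xi-1)\le y_*$, (\ref{law}) and (F1) give
\[
\E f(\T)\le y_*\sum_{|t|\ge6}|t|\,\PP(\T\cong t)^2\le\sum_{k\ge6}k\,\PP(|\T|=k)\,z_*^k\le\frac{z_*^6}{1-z_*}.
\]
At most $1+\frac16\sum_uf((\G_n)_u)$ branches of shape $t_0$ fail to be good. Proposition \ref{local}(a),(b) gives $f_{\max}\le C\log^6n$ whp. We apply Lemma \ref{lln} to $f$ and to the indicator of $t_0$, and use (\ref{diam}). Uniformly in $v$, the number of good branches is whp at least $(\gamma-o(1))n$, where by (\ref{ranges})
\[
\gamma=z_*^6\Big(\frac1{y_*}-\frac1{6(1-z_*)}\Big)\ge e^{-6}\Big(\frac1{\sqrt2}-\frac1{6(2-\sqrt2)}\Big)>0.00104 .
\]
Adding the lower bound of Theorem \ref{mainthm} for $v$ alone completes the proof.
\end{proof}

\section{Computing the Controllable Fraction}\label{compute}

The overlap of a shape can be found in exact arithmetic, without computing any eigenvalue. Equation (\ref{schur}) gives $g_t$ from the main subtrees of $t$, and $r(t)$ is the degree of its reduced denominator. This leads to the following approximation $c^{(K)}=1-\E\tau_K(\T)$ of $c_\Delta$.

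\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm I}}\\
\hline
1: & set $c^{(K)}=1$\\
2: & \textbf{for} each shape $t$ with $|t|\le K$, in order of size\\
3: & \quad compute $g_t$ by (\ref{schur}), and let $r(t)$ be the degree of its reduced denominator\\
4: & \quad set $\tau(t)=1+\sum_ir(t^i)-r(t)$\\
5: & \quad subtract $\tau(t)z_*^{|t|}/(y_*\aut(t))$ from $c^{(K)}$\\
6: & \textbf{return} $c^{(K)}$\\
\hline
\end{tabular}
\end{center}

\begin{prop}\label{rate}
For all $K\ge4$, we have $0\le c^{(K)}-c_\Delta\le CK^{-1/2}$.
\end{prop}

\begin{proof}
The difference is $\E[\tau(\T);|\T|>K]\ge0$. Let $y=y_*-K^{-1/2}\ge1/2$. Since $\mu'$ is bounded away from zero, integrating (\ref{derivs}) gives $\log(z_*/z(y))\ge1/(CK)$. By (\ref{law}),
\[
\Phi(y_*)-\Phi(y)=y_*\,\E\Big[\tau(\T)\Big(1-\big(z(y)/z_*\big)^{|\T|}\Big)\Big]\ge\big(1-e^{-1/C}\big)\,\E[\tau(\T);|\T|>K].
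\]
The claim now follows from (\ref{lipschitz}).
\end{proof}

This also quantifies the benefit of additional leaders. For a small fixed $\alpha>0$, take $K=\lceil\alpha^{-2/5}\rceil$ in (\ref{upper}). Then whp no set of at most $\alpha n$ leaders achieves a rank above $(c_\Delta+C\alpha^{1/5})n$.

As an example, let $\Delta=\infty$, so that the offspring law is Poisson with mean one. Put $p_\lambda=\PP(\lambda\in\Lambda(\T))$. The number of main subtrees with the pole $\lambda$ is Poisson with mean $p_\lambda$, and hence
\[
c_\infty=1-\sum_\lambda\big(p_\lambda-1+e^{-p_\lambda}\big).
\]
The single node gives $p_1\ge e^{-1}$, and the single edge gives $p_\lambda\ge e^{-2}$ for $\lambda=(3\pm\sqrt5)/2$. These three terms show that $c_\infty<0.923$. We do not obtain a useful numerical lower bound, because the constant $\theta$ from Lemma \ref{anti} is very close to one.

\section{Conclusion}\label{conclusion}

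We showed that the unit-weight consensus dynamics on a uniform labelled tree, with or without a fixed degree bound $\Delta\ge3$, have controllability rank $(c_\Delta+o(1))n$ with $0<c_\Delta<1$. With high probability this holds for all nonempty sets of $o(n)$ leaders at once, so in this range leader selection has no first-order effect on the rank. The distance bound for a fixed number of leaders is too small by a factor of order at least $\sqrt n/\log n$, and the equitable partition bound is too large by a linear amount. Our results concern the rank only, and say nothing about the energy needed to reach a state. The proof uses both the integrality of the Laplacian and the absence of cycles, and it does not cover sparse networks with cycles.

\end{document}
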